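# Choosing Containers for Flows on Few Paths: The Optimal Oblivious Factor for Size Capacities Is $\sqrt[3]{4}$

Claude

*Autonomous unpublished manuscript*

In the $k$-splittable flow problem with path capacities, every commodity is loaded into containers of given sizes, and every container travels on one path. Martens and Skutella reduced congestion minimization for this problem to the unsplittable flow problem. Their reduction loads the containers obliviously, that is, without looking at the network, and loses a factor 2. They asked whether this factor is tight. We show that it is not tight for size capacities, where a used container occupies its full size on every edge of its path. For arbitrary container sizes, we give an oblivious strategy that loses only $\sqrt[3]{4}\approx1.587$. It runs in polynomial time when the containers are listed explicitly. An example with 16 containers shows that no oblivious strategy does better. For weight capacities, in contrast, no deterministic oblivious strategy improves on the factor 2.

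**Keywords:** multicommodity flow; unsplittable flow; $k$-splittable flow; path capacities; approximation algorithm; robust packing

## 1. INTRODUCTION

### 1.1. Problem Definition

Suppose that each commodity in a network comes with a demand and a stock of containers. We must distribute the demand among the containers and choose a path for every container that is used. This is the *$k$-splittable flow problem ($k$-SFP) with path capacities* of Martens and Skutella [5]. With *weight capacities*, a container burdens an edge by the amount it carries. With *size capacities*, it burdens the edge by its size, however little it carries. The objective is to minimize the congestion.

Once the loading is fixed, what remains is an instance of the *unsplittable flow problem (UFP)*, with one request per container. We call a loading strategy *oblivious* if it depends only on the demands and the container sizes. In this article we determine how much such a strategy has to lose.

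### 1.2. Related Results from the Literature

The UFP goes back to Kleinberg [3]. If no demand exceeds the smallest edge capacity, randomized rounding [7] approximates its minimum congestion within $O(\log m/\log\log m)$ in a network with $m$ edges. Baier et al. [1] introduce the $k$-SFP without path capacities and show that splitting each demand evenly loses at most a factor 2. Koch et al. [4] study the separation of packing from routing for maximum $k$-splittable flows with one commodity.

The closest work is that of Martens and Skutella [5]. For each kind of capacities they give an oblivious strategy that turns a $\rho$-approximation for the UFP into a $2\rho$-approximation. For size capacities they also show that nothing is lost if every container size is a multiple of all smaller ones. They leave open whether the factor 2 is tight, and we are not aware of a published improvement.

Oblivious loading is related to scheduling on unknown machines, where jobs are grouped into bags before the number of machines (Stein and Zhong [8]) or their speeds (Eberle et al. [2], Minařík and Sgall [6]) are revealed. For infinitesimal jobs and unknown speeds, the optimal factor tends to $e/(e-1)\approx1.582$ [2]. Although the numbers are close, this result does not apply here. It lets the algorithm choose the bag sizes freely, whereas we must select from a given stock. The idea of providing some small bags, so that they can share a machine, appears in [2, 8] and is used below as well.

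### 1.3. Contribution of this Article

Call a set of containers a *cover* if its total size is at least the demand. Our main result is the following combinatorial statement.

> *Whenever a cover exists, there is one whose containers can be assigned to the containers of any other cover without exceeding the size of any of these by more than a factor $\sqrt[3]{4}$. The constant is best possible.*

It follows that the ratio $2\rho$ for size capacities in [5, Theorem 3] can be replaced by $\sqrt[3]{4}\,\rho$, and that $\sqrt[3]{4}$ is exactly the worst-case price of oblivious loading.

Section 3 contains the lower bound, together with a short example for weight capacities. Both bounds concern oblivious strategies and need no complexity assumption. In Section 4 we introduce compact covers. They single out a case in which the loading of [5] is already good enough. In Section 5 we treat the remaining case by mixing containers from three ranges of sizes. Section 6 draws the consequences for flows.

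## 2. PROBLEM DEFINITION AND NOTATION

An instance consists of a network with edge capacities and a set of commodities. Each commodity has a source, a sink, a demand $d>0$, and finitely many containers of positive sizes whose total is at least $d$. With size capacities, a solution selects a cover for every commodity and a source-sink path for every selected container. Its *congestion* is the smallest $\lambda\ge1$ such that, on every edge, the total size of the containers is at most $\lambda$ times the capacity. With weight capacities, a solution distributes each demand among the containers within their sizes, and these amounts are counted instead.

The *loss* of a loading is the minimum congestion of the resulting UFP instance divided by the minimum congestion of the original instance.

We mostly consider one commodity. Its containers are ordered by nondecreasing size, with ties broken arbitrarily, and $x\prec y$ means that $x$ precedes $y$. The same letter denotes a container and its size. We write $t(Z)$ for the total size of a set $Z$, and $Z+x$ and $Z-x$ for adding and removing a container. A *prefix* is an initial segment of the order. Throughout,
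$$q=\sqrt[3]{2}=1.2599\ldots,\qquad \alpha=q^2=1.5874\ldots,\qquad \alpha q=2 .$$

When comparing two covers $B$ and $O$, we follow [5] and view the members of $B$ as *items* and those of $O$ as *bins*. A set of items *fits* a bin $v$ if its total size is at most $\alpha v$. It *fills* $v$ if its total size lies in $[v,\alpha v]$. We say that $B$ *packs into* $O$ if the items can be distributed so that every bin receives a set that fits it. The *load* of a bin is the total size of its items. A cover is *universal* if it packs into every cover.

**Lemma 1.** *Let $J$ be a set of items such that every subset of at most two items fits the bin $v$. Then $t(J)<v$, or, for some $i$, the $i$ largest items of $J$ fill $v$.*

**Proof.** Add the items in nonincreasing order until their total reaches $v$. If this takes at most two items, they fit. Otherwise the last item is smaller than $v/2$, and the total is less than $3v/2<\alpha v$. ∎

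## 3. A LOWER BOUND FOR OBLIVIOUS LOADING STRATEGIES

**Theorem 1.** *For size capacities, no oblivious strategy guarantees a loss smaller than $\alpha$. For deterministic strategies this holds even for one commodity on parallel edges. With many commodities it also holds for the expected loss of randomized strategies.*

**Proof.** Let $d=5q$, and take seven containers of size $1$, five of size $q$, and four of size $q^2$. Each of these three groups is a cover, because $5/4<q<7/5$. For each group, consider the network with one source-sink edge per container of the group, of capacity equal to its size. All three networks have minimum congestion 1.

Let $B$ be the selected cover.

1. If $B$ has a container of size $q^2$, its congestion in the first network is at least $q^2=\alpha$.
2. If $B$ has at least six containers, two of them share an edge in the second network. The congestion is at least $2/q=\alpha$.
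3. Otherwise $B$ consists of the five containers of size $q$. Two of them share an edge in the third network, and the congestion is at least $2q/q^2=\alpha$.

For randomized strategies, take $K$ disjoint copies and choose one of the three networks for each copy, independently and uniformly. Every fixed loading has loss at least $\alpha$ with probability at least $1-(2/3)^K$. Hence, on some fixed network, the expected loss is at least $(1-(2/3)^K)\alpha$. ∎

If rational data are required, we replace $q$ by a rational number slightly below it and get arbitrarily close to $\alpha$.

For comparison, we record that the factor 2 cannot be improved by deterministic oblivious loading in the other variant. The second network below resembles the configurations with one fast machine in [2].

**Proposition 1.** *For weight capacities, no deterministic oblivious strategy guarantees a constant loss smaller than 2.*

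**Proof.** Let $d=k$, and take $k$ containers of size 1 and one of size $k$. If the large container carries at least 2, the loss on $k$ parallel unit edges is at least 2.

Otherwise the unit containers carry more than $k-2$ in total. For any $\varepsilon>0$, fewer than $2/\varepsilon$ of them carry less than $1-\varepsilon$. Take $k$ parallel edges of capacity $1/2$ and one of capacity $k/2$. The minimum congestion is 1. To achieve congestion below $2-2\varepsilon$, the given loading must send more than $k-2-2/\varepsilon$ over the last edge. Letting $k\to\infty$ and then $\varepsilon\to0$ proves the claim. ∎

## 4. COMPACT COVERS

We call a set $Z$ of containers *compact* if any two containers outside $Z$ have total size greater than $\alpha\max Z$. Every nonempty prefix is compact, so compact covers exist.

Let $N$ be the minimum cardinality of a compact cover, and let $X$ be the lexicographically first compact cover of this cardinality. Thus, for every other such cover, the first container on which the two differ belongs to $X$. A *gap* is a container outside $X$ that precedes the last container of $X$. If there are gaps, we denote the first one by $h$. The choice of $X$ gives:

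$$\text{A compact cover containing $h$ and all its predecessors has at least $N+1$ members.}\tag{1}$$

**Lemma 2.** *Suppose that $X$ has a gap. Let $Z$ be a cover, and let $r\prec r'$ be the first two containers outside $Z+h$. Assume that $r+r'>\alpha\max Z$, and that some $\mu\in Z$ satisfies $h\prec\mu$, $r'\prec\mu$, and $\mu<2r$. Then $|Z|\ge N$. If $h\prec r$, then even $|Z-h|\ge N$.*

**Proof.** The cover $Z+h$ is compact, so the case $h\prec r$ follows from (1). Let $r\prec h$. If $h\in Z$ or $r'\prec h$, then $Z$ itself is compact. Otherwise consider $Z+r+h-\mu$. This is a cover because $r+h>\mu$. It is compact because it omits only $r'$ and later containers. By (1) it has at least $N+1$ members. ∎

We first treat the case that $X$ has at most one gap. Let $z$ be the last container of $X$, and let $Q$ be the prefix ending with $z$. Then $X=Q$ or $X=Q-h$. Scan $Q$ from last to first, and discard a container whenever what remains is still a cover. Call the result $B$. This is the selection rule of [5, Section 5].

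**Lemma 3.** *If $X$ has at most one gap, then $B$ is universal.*

**Proof.** If $X=Q$, read $\{h\}$ as the empty set below. Call a container of $Q$ *coarse* if it is larger than $(\alpha-1)z$, and *fine* otherwise.

By the choice of $X$, the prefix $Q-z$ is not a cover. Hence $z\in B$ and $t(Q\setminus B)\le t(Q)-d<z$. We need two further facts.

(a) No cover contained in $Q$ omits two coarse containers, because $2(\alpha-1)>1$.

(b) If $y\in X$ is coarse and $Q-y$ is a cover, then $X=Q-h$ and $y\prec h$. This follows from the choice of $X$, because $Q-y$ is compact.

Moreover, if $X=Q-h$ and $h\prec y\in Q$, then $Q-y$ is compact and so, by (1), not a cover. The scan therefore discards $h$ first, which shows that $B\subseteq X$.

Let $O$ be any cover. Put every item of $B\cap O$ into its own bin.

*Coarse items.* Let $R$ be the set of coarse items of $B\setminus O$, and let $A=O\setminus Q$. As long as some items of $R$ fill a bin of $A$, put them there, and delete the items from $R$ and the bin from $A$. The set
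$$(X\setminus R)\cup A\cup(O\cap\{h\})\tag{2}$$
remains a cover. If a bin of size at least $qz$ is left in $A$, then all of $R$ fits it by Lemma 1. So assume that no such bin is left.

Let $\mu$ be the smallest bin of $A$, and let $R^\circ=\{y\in R: y>(\alpha-1)\mu\}$. If $A=\emptyset$, let $R^\circ=\emptyset$. We claim that the items of $R^\circ$ can be given separate bins of $A\cup(O\cap\{h\})$, with $h$ receiving only an item that precedes it. This is clear if $|R^\circ|\le1$.

Otherwise let $r\prec r'$ be the first two items of $R^\circ$. Their total exceeds $\mu$. Since they do not fill $\mu$, it exceeds $\alpha\mu>qz$, and hence every bin of $A$. Since they fill none of these bins, $r+r'>\alpha\max A$. Let $Z$ be the cover (2) with $R^\circ$ in place of $R$. If $X=Q$, then $Z$ is compact, so $|A|\ge|R^\circ|$. If $X=Q-h$, the claim follows from Lemma 2.

Now add the other items of $R$ one at a time. Each goes to a bin of $A$ with enough room, or to the bin $h$ if $h\in O$, this bin is empty, and the item precedes $h$. Suppose that $y$ cannot be placed. Then every $v\in A$ has load greater than $\alpha v-y\ge v$. Replacing these bins in (2) by their contents gives a cover $Z'\subseteq Q-y$. By (b), we have $y\prec h$, so $h$ is coarse. By (a), we have $h\in Z'$, so $h\in O$. The bin $h$ must then be occupied, and its item is a second coarse container missing from $Z'$. This contradicts (a).

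*Fine items.* Add the fine items of $B\setminus O$ from last to first, each to a bin that comes after it in the order and has enough room. Suppose that $y$ cannot be placed, and let $O'=\{v\in O:v\succ y\}$. These bins contain only items that come after $y$. Because the scan kept $y$, their total load is at most
$$t(\{x\in B:x\succ y\})<d-t(\{x:x\prec y\})\le t(O').\tag{3}$$

Every $v\in O'$ has load greater than $\alpha v-y$. If $v\in B$ or $v\notin Q$, its load is at least $v$. If $v\in Q\setminus B$, it is nonempty, so its load is also at least $y$, and therefore greater than $\alpha v/2$. In total, the loads of these last bins fall short of their sizes by less than $(1-\alpha/2)z<0.207z$.

The bin $v$ containing $z$ is either $z$ itself or lies outside $Q$. Its load $\lambda$ exceeds $\alpha z-y\ge z$, so $\lambda\ge z+y$. Since $v<(\lambda+y)/\alpha$ and $y\le(\alpha-1)z$, we get
$$\lambda-v>(1-1/\alpha)z-(q-1)y>0.217z .$$
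Thus the total load of $O'$ exceeds $t(O')$, contradicting (3). ∎

## 5. MIXING CONTAINERS OF DIFFERENT SIZES

In this section $X$ has at least two gaps. An example shows what has to be done. Let $d=100$, with 100 containers of each of the sizes $1$, $1.25$, $1.3$, and $1.59$. Counting as in Theorem 1 shows that no cover using just one size is universal. Here $X$ consists of 80 containers of size $1.25$. Our strategy keeps the number 80. It exchanges 40 containers for ones of size $1.3$ and uses the gain to exchange eight others for ones of size $1$. These eight can be paired when the bins are few but only slightly larger.

### 5.1. The Loading Strategy

Let $h\prec g$ be the first two gaps. Let $u$ be the largest size in $X$, and put $\theta=qu$. Compactness gives $h+g>\alpha u$, and hence $h>(\alpha-1)u$.

Let $x_1$ be the first container after $h$ that either is $g$ or is larger than $\alpha h$. We scale all sizes and the demand so that $x_1=1$. Then $h\le1\le g\le u$. Let $P$ consist of the containers before $x_1$ other than $h$. We have $P\subseteq X$, and every member of $P$ has size at most $\min\{1,\alpha h\}$. Put
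$$n=N-|P|\ge1,\qquad D=d-t(P).$$
The instance is *regular* if $u\le\alpha h$, and *exceptional* otherwise.

**Lemma 4.** *We have*
$$h>\alpha-1,\quad u<q,\quad \theta<\alpha,\quad u<h+\alpha-1,\quad \theta-1\le(\alpha-1)h .$$
*In the exceptional case, we also have $u<1.08$, $\theta+h<2$, and $5u+h<6$.*

**Proof.** The first inequality follows from $u\ge1$, and the third from the second.

Suppose that $\alpha h\ge1$. Then $x_1=g$, so $\alpha u<1+h\le2$. This gives $u<q$, as well as $h+\alpha-1>\alpha u+\alpha-2>u$ and $\theta<\alpha(1+h)/2\le1+(\alpha-1)h$. In the exceptional case, $\alpha^2h<1+h$. Hence $h<0.658$, $u<1.045$, and $\theta<1.317$, which gives the additional claims.

Suppose that $\alpha h<1$. Then $h<0.63$, $u<h/(\alpha-1)<1.073$, and $\theta<1.352$. Furthermore,
$$\theta-(\alpha-1)h<\Big(\frac q{\alpha-1}-(\alpha-1)\Big)h<1.56h<1 .$$
All claims follow. ∎

A container outside $P+h$ is *light* if its size is at most $u$, *medium* if its size lies in $(u,\theta]$, and *heavy* otherwise. List the light containers in increasing order as $x_1,x_2,\ldots$, and in decreasing order as $u_1,u_2,\ldots$. There are at least $n+1$ of them, since $g$ and all members of $X\setminus P$ are light. List the medium containers in decreasing order as $s_1,\ldots,s_M$. Write $U_i=u_1+\dots+u_i$ and $S_i=s_1+\dots+s_i$. Note that $U_n\ge D$.

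**Lemma 5.** *Let $Y$ be a set of at most $n-1$ containers outside $P+h$ that includes $x_1,\ldots,x_e$, where $e\ge0$. If $\alpha y<x_{e+1}+x_{e+2}$ for all $y\in Y$, then $t(Y)+h<D$.*

**Proof.** The set $(P+h)\cup Y$ is compact and has at most $N$ members. By (1) it is not a cover. ∎

Let $\gamma=\lfloor n/2\rfloor$ in the regular case and $\gamma=\lfloor(n-1)/2\rfloor$ in the exceptional case. For integers $a,c\ge0$ with $c\le\min\{M,\gamma\}$ and $a+c\le n$, define
$$L(a,c)=\{x_1,\ldots,x_a\}\cup\{u_1,\ldots,u_{n-a-c}\}\cup\{s_1,\ldots,s_c\}.$$
Among the pairs with $t(L(a,c))\ge D$, which include $(0,0)$, choose $a$ as large as possible and then $c$ as small as possible. Put $L=L(a,c)$ and $b=n-a-c$. **The strategy selects the cover $B=P\cup L$.**

We have $a<n$. Indeed, $P\cup L(n,0)$ is compact, has $N$ members, and first differs from $X$ by containing $g$. So it is not a cover.

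Let $\omega=t(L)-D$. If $c=0$, comparison with $L(a+1,0)$ gives $\omega<u-1$. If $c\ge1$, comparison with $L(a,c-1)$ gives $\omega<s_c-1$. Consequently,
$$\omega<\theta-1,\qquad\text{and}\qquad \omega<s-1\ \text{ for every medium } s\in L.\tag{4}$$

### 5.2. Two Properties of the Mixture

The number $\gamma$ balances two requirements. The next lemma uses that it is large enough: if few light or medium containers suffice to reach $D$, then $a$ is large.

**Lemma 6.** *Let $Y$ be a set of light or medium containers, and let $p\ge1$ be an integer.*

(i) *If $|Y|=n-p$ and $a<2p\le n$, then $t(Y)<D$. In the exceptional case, even $t(Y)<D-h$.*

(ii) *If $|Y|=n-p$ and $a<2p+1\le n$, then $t(Y)<D+\alpha-1$.*

(iii) *Let $\alpha-1<r\le1$. If $|Y|=n$, $a=0$, and all medium members of $Y$ are smaller than $(r+u)/\alpha$, then $t(Y)<D+r$.*

**Proof.** Let $a'$ be $2p$, $2p+1$, and $1$, respectively. Put $j=|Y|$, $c'=\min\{M,\gamma,n-a'\}$, and $b'=n-a'-c'$. Since $a'>a$, we have $t(L(a',c'))<D$, and hence
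$$S_{c'}+U_{b'}<D-a'.\tag{5}$$

If $b'=0$, then $t(Y)\le S_{c'}+(j-c')\theta<D-a'+(j-n+a')\theta$. The right-hand side equals $D-p(2-\theta)$ in (i), and is at most $D+\theta-1$ in (ii) and (iii). The claims follow from Lemma 4.

Now let $b'\ge1$, so that $c'=\min\{M,\gamma\}$. Let $\nu\ge0$ be the number of medium members of $Y$ in excess of $2c'$. Then $\nu\le\max\{0,j-2\gamma\}$. Put $w=\max\{u,\max Y\}$.

Form the multiset consisting of $Y$ and $u_1,\ldots,u_n$, and set aside $\nu$ medium members. In all three cases at least $2c'+2b'$ members remain, and no container occurs more than twice. The $2c'$ largest have total size at most $2S_{c'}$. All others are light, and the next $2b'$ have total size at most $2U_{b'}$. Using $U_n\ge D$ and (5), we obtain
$$t(Y)<D-2a'+(j-n+2a')u+\nu(w-u).\tag{6}$$

(i) The right-hand side of (6) is $D-p(4-3u)+\nu(w-u)$. We have $4-3u>0$, and in the exceptional case $4-3u\ge6-5u>h$. This settles the case $\nu=0$. If $\nu>0$, then the instance is exceptional and $p=\nu=1$. Since $b'\ge1$, we have $n\ge3$, so $L(2,1)$ is defined. From $t(L(2,1))<D\le U_n$ we get $w\le s_1<3u-2$. Thus $t(Y)<D-(6-5u)<D-h$.

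(ii) Here (6) gives $t(Y)<D+2(u-1)+\nu(q-1)u$. Either $\nu=0$ and $u<q$, or $\nu=1$ and $u<1.08$. In both cases $t(Y)<D+0.52$.

(iii) Here $\nu\le2$, so $t(Y)<D+2w-2$. If $w=u$, then $2w-2<0.52<r$. Otherwise $2w-2<q(r+u)-2<qr+\alpha-2<r$. ∎

The second lemma will apply because $\gamma$ is small enough. It shows that heavy bins can be used without waste as long as medium items do not predominate.

**Lemma 7.** *Let $J$ consist of $\sigma$ small items, with sizes in $(\alpha-1,u]$, and $\tau$ medium items. Consider heavy bins of total size at least $t(J)-\varepsilon$, where $\varepsilon$ is smaller than every item. Then $J$ packs into these bins under either of the following conditions:*

(i) *$\tau=0$ or $\tau<\sigma$;*

(ii) *$\tau\le\sigma+1$, and $\varepsilon\le s-1$ for every medium $s\in J$.*

**Proof.** Call a subset of $J$ *admissible* if it contains all medium items, or at least as many medium items as small ones. If an admissible set fills a bin, we can remove both, and the assumptions remain true. So assume that no admissible set fills a bin, and suppose that $J$ does not pack. Then $J\ne\emptyset$, so there is a bin. Let $v$ be the largest one.

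Every single item fits $v$, and the $i$ largest items form an admissible set for every $i$. By Lemma 1, some two items do not fit $v$ together. As $\alpha v>2u$, the largest item $\bar s$ is medium, and $v<q\bar s$. There is also a small item, since $|J|\ge2$ and $\tau\le\sigma+1$.

Let $x$ be the smallest small item and $s$ the smallest medium item. We have $x>\alpha-1>(q-1)\bar s$, so $x+\bar s>v$. This pair is admissible, so $x+\bar s>\alpha v$. It follows that $x+s>\alpha v-(\theta-u)>v$, and hence also $x+s>\alpha v$. Thus every bin is smaller than $\kappa=(x+s)/\alpha$.

Every bin can take two small items or one medium item. Since $J$ does not pack, there are at most $(\sigma-1)/2+\tau$ bins. Therefore
$$\varepsilon>\Phi(\sigma,\tau):=\sigma x+\tau s-\Big(\frac{\sigma-1}2+\tau\Big)\kappa .$$
From $x+s>\alpha v>\alpha s$ we get $\kappa<x/(\alpha-1)<2x$. Also $3\kappa/2<x+s$. So $\Phi$ increases when $\sigma$ is raised by one, and when both arguments are raised by one.

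Under (i), this gives $\varepsilon>\Phi(2,1)>x$, a contradiction. Under (ii), $\varepsilon$ exceeds one of
$$\Phi(1,1)=(1-1/\alpha)(x+s),\qquad \Phi(1,2)=(2-q)s-(q-1)x\ge(3-2q)s .$$
Both values exceed $(1-1/\alpha)s>s-1$, again a contradiction. ∎

### 5.3. Packing into an Arbitrary Cover

**Lemma 8.** *If $X$ has at least two gaps, then $B=P\cup L$ is universal.*

**Proof.** Let $O$ be any cover. We construct the packing in five steps.

**Step 1: The items of $P$.** Put every item of $P\cap O$ into its own bin. Let $R=P\setminus O$ and $A=O\setminus(P+h)$. As long as some items of $R$ fill a bin of $A$, put them there, and delete the items from $R$ and the bin from $A$. This preserves
$$t(A)+t(O\cap\{h\})\ge D+t(R).\tag{7}$$
Lemma 5 with $Y=\emptyset$ gives $h<D$, so $A\neq\emptyset$. Let $\mu\ge1$ be the smallest bin of $A$, and let $R^\circ=\{y\in R:y>(\alpha-1)\mu\}$.

It suffices to pack $L\cup R^\circ$ into $A\cup(O\cap\{h\})$, because the other items of $R$ can then be added greedily. Indeed, if such an item $y$ found no room, each of these bins $v$ would have load greater than $\alpha v-y$. By (7),
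$$\sum_v\big((\alpha-1)v-y\big)<\omega-y .$$
The terms with $v\in A$ are nonnegative, and every term is at least $(\alpha-1)h-y$. Hence $\omega>(\alpha-1)h$, contrary to (4) and Lemma 4.

Call $O$ *crowded* if $|R^\circ|\ge2$ at this point. In that case the first two items of $R^\circ$ have total size greater than $\mu$. They fill no bin of $A$, so their total exceeds $\alpha\mu>\theta$, and then also $\alpha v$ for every nonheavy $v\in A$. In particular,
$$\text{if $O$ is crowded, then } y+1>\alpha v\text{ for all $y\in R^\circ$ and all nonheavy $v\in A$.}\tag{8}$$

Suppose that $O$ is crowded and $A$ has no heavy bin. Lemma 2, applied to the cover $(P\setminus R^\circ)\cup A\cup(O\cap\{h\})$, shows that we have at least $n+|R^\circ|$ bins. Every item fits every bin of $A$, and every item of $R^\circ$ fits $h$, so we are done. We may therefore assume that $A$ has a heavy bin if $O$ is crowded. By Lemma 1, all of $R^\circ$ fits such a bin.

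**Step 2: The bin $h$.** If the instance is regular or $h\notin O$, let $A^+=A\cup(O\cap\{h\})$ and $\delta=0$.

Otherwise let $A^+=A$. If $R^\circ\ne\emptyset$, put one of its items into $h$ and delete it from $R^\circ$. Set $\delta=h$ if $R^\circ$ is now empty, and $\delta=h-(\alpha-1)$ if it is not.

In all cases, (4), (7), and Lemma 4 give
$$t(A^+)\ge D+t(R^\circ)-\delta,\qquad \omega+\delta<\min(L\cup R^\circ).\tag{9}$$
Note that if $R^\circ\ne\emptyset$ and $O$ is not crowded, then $\delta=0$. It remains to pack $L\cup R^\circ$ into $A^+$.

**Step 3: Pairs.** Form a list that starts with the smallest item $r$ of $R^\circ$, if there is one, and continues with the light items of $L$ in increasing order. Repeatedly put the next two items of the list into the largest empty medium bin of $A$. Do so as long as such items and such a bin exist, the two items fit the bin, and more than $c$ nonheavy bins of $A$ are empty.

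Let $T$ be the set of bins used, and let $p=|T|$. Each pair has total size greater than $\alpha>\theta$, so it fills its bin. If $O$ is crowded, then $p=0$ by (8).

**Step 4: Single items.** Let $F$ be the set of empty nonheavy bins of $A^+$, and let $f=|F|$. Give the largest unpacked items of $L$ to the bins of $F\cap A$, one each. Then, if $h\in F$, give it the largest unpacked light item of $L$. This item fits, because $h\in F$ occurs only in the regular case.

A medium item can be left over only if $|F\cap A|<c$. Then $p=0$, and all light items are still available when $h$ is served. So a bin of $F$ stays empty only if all of $L$ has been packed. In that event we are done: a single remaining item of $R^\circ$ goes into the empty bin, and several go into a heavy bin. Assume therefore that every bin of $F$ receives an item.

**Step 5: The heavy bins.** Let $J$ be the set of unpacked items of $L\cup R^\circ$, and let $H$ be the total size of the heavy bins of $A$. We show that $J$ packs into these bins.

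*Case 1: The total load of $F$ is at least $t(F)$.* By (9), we have $H\ge t(J)-(\omega+\delta)$. We apply Lemma 7 with $\varepsilon=\omega+\delta$. Condition (i) holds if $J$ has no medium item. Otherwise no light item has been packed, except possibly one in $h$. In the exceptional case, $J$ has all $n-c>c$ light items, and (i) holds. In the regular case, it has at least $n-c-1\ge c-1$ of them, and (ii) holds by (4).

*Case 2: The total load of $F$ is less than $t(F)$.* Then $|F\cap A|>c$, because $s_1,\ldots,s_c$ are the largest nonheavy containers and $h\le1$. So $J$ has no medium item. Write the items of $L$ in decreasing order as $\ell_1,\ldots,\ell_n$. The bins of $F$ have received $\ell_1,\ldots,\ell_f$.

Suppose that $J$ does not pack. By Lemma 7(i),
$$H\le t(J)-\min J.\tag{10}$$
Let $v$ be the largest bin of $F\cap A$. At least two items of the list were left after Step 3, since one went to $F$ and one lies in $J$. Thus Step 3 stopped because $v$ is light, or because the next two items did not fit $v$.

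Let $F_{\rm med}$ be the set of medium bins in $F$, and let $\varphi=|F_{\rm med}|$. Then
$$t(F)\le t(F_{\rm med})+U_{f-\varphi}\le S_\varphi+U_{f-\varphi}.$$
If $\varphi\le c$ and $f\le c+b$, the right-hand side is at most $\ell_1+\dots+\ell_f$, contrary to the case assumption. So $\varphi>c$ or $f>c+b$.

It follows that $\ell_i\le u_{i-\varphi}$ for all $i>f$. Indeed, for $i\le c+b$ we have $\ell_i=u_{i-c}$ and $\varphi>c$, while for $i>c+b$ we have $\ell_i=x_{n+1-i}\le u_i$. For $f\le j\le n$, the set $Y_j=F_{\rm med}\cup\{u_1,\ldots,u_{j-\varphi}\}$ therefore consists of $j$ containers and satisfies
$$t(Y_j)\ge t(F)+\ell_{f+1}+\dots+\ell_j.\tag{11}$$

*Case 2a: $J$ contains an item of $R^\circ$.* Then $p=0$, $J=\{\ell_{f+1},\ldots,\ell_n\}\cup R^\circ$, and $\min J=r$. From (9)–(11),
$$t(Y_n)\ge D+r-\delta.\tag{12}$$

Suppose first that $v$ is light or $r+1>\alpha v$. Every $y\in Y_n$ then satisfies $y\le u$ or $y<(r+1)/\alpha$. In particular, $\alpha y<2$. Both bounds on $y$ are smaller than $r+h-\delta$. For the second, this follows from $r>\alpha-1$ and $h-\delta\ge\alpha-1$. For the first, use $u<h+\alpha-1$ if $\delta=0$, and $u<1.08<2(\alpha-1)$ otherwise. Hence (12) gives $t(Y_n-y)+h>D$ for any $y\in Y_n$. This contradicts Lemma 5 with $e=0$.

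Suppose instead that $v$ is medium and $r+1\le\alpha v$. By (8), $O$ is not crowded, so $\delta=0$. The first two items of the list did not fit $v$. Hence $\alpha v<r+u$, and the second item is not $x_1$, so $a=0$. Now (12) contradicts Lemma 6(iii).

*Case 2b: $J$ contains no item of $R^\circ$.* Then either $R^\circ=\emptyset$, or $R^\circ=\{r\}$ and $r$ belongs to the first pair. The pairs contain $e=2p-|R^\circ|$ items of $L$, and $J=\{\ell_{f+1},\ldots,\ell_{n-e}\}$. Put $j=n-e-1$. Then $j\ge f\ge1$, so $e+2\le n$. From (9)–(11),
$$t(T)+t(Y_j)\ge D+t(R^\circ)-\delta.\tag{13}$$

Suppose that $a\ge e+2$. The paired items of $L$ are $x_1,\ldots,x_e$, and the next two items of the list were $x_{e+1}$ and $x_{e+2}$. Let $Y=\{x_1,\ldots,x_e\}\cup Y_j$, a set of $n-1$ containers. Each $y\in Y$ satisfies $\alpha y<x_{e+1}+x_{e+2}$. For light $y$ this holds because $\alpha u<2$, and for medium $y$ because the two items did not fit $v$. Since the pairs fill the bins of $T$, (13) gives $t(Y)\ge D-\delta\ge D-h$. This contradicts Lemma 5.

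Finally, suppose that $a<e+2$. Let $Y=T\cup Y_j$, which is a disjoint union. If $R^\circ=\emptyset$, then $|Y|=n-(p+1)$ and $a<2(p+1)\le n$, so (13) contradicts Lemma 6(i). If $R^\circ=\{r\}$, then $p\ge1$, so $O$ is not crowded and $\delta=0$. In this case $|Y|=n-p$ and $a<2p+1\le n$, so (13) contradicts Lemma 6(ii). ∎

## 6. THE $k$-SPLITTABLE FLOW PROBLEM WITH SIZE CAPACITIES

**Theorem 2.** *Every commodity has a universal cover. If the data are rational and the containers are listed explicitly, such a cover can be computed in polynomial time.*

**Proof.** Existence follows from Lemmas 3 and 8.

To compute $X$, check the sets that omit at most one container directly. Then try every pair $h\prec g$ as the first two omitted containers. The other containers before $g$ are mandatory, and compactness means that every selected container is smaller than $(h+g)/\alpha$. Taking the largest eligible containers after $g$ gives the minimum cardinality for this pair. To find the lexicographically first cover of this cardinality, scan the eligible containers in increasing order. Accept a container if the largest later eligible ones can still complete such a cover. The best candidate over all pairs is $X$.

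Given $X$, we perform either one scan or a search over quadratically many pairs $(a,c)$. All comparisons involving $q$ or $\alpha$ can be decided exactly by cubing. ∎

The passage from covers to flows is the one used in [5].

**Theorem 3.** *For congestion minimization in the $k$-SFP with size capacities, there is an oblivious loading strategy with loss at most $\sqrt[3]{4}$. A $\rho$-approximate solution to the resulting UFP instance therefore yields a $\sqrt[3]{4}\,\rho$-approximate solution to the original instance. No oblivious strategy guarantees a smaller loss.*

**Proof.** Select a universal cover for each commodity, and create one request for each selected container, with demand equal to its size. Fix an optimal solution of the original instance. For each commodity, pack the selected cover into the cover used by this solution, and send every item along the path of its bin. The total size on each edge grows by at most a factor $\alpha$. Conversely, every routing of the requests gives a solution of the original instance with no larger congestion. The last statement is Theorem 1. ∎

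Some UFP algorithms require that no demand exceeds the smallest edge capacity. Our UFP instance meets this requirement whenever no container exceeds that capacity.

## CONCLUSION

For size capacities, the factor 2 of Martens and Skutella can be lowered to $\sqrt[3]{4}$, and oblivious loading cannot lower it further. The worst case already occurs with three container sizes. For weight capacities, their factor is optimal among deterministic oblivious strategies.

Our running time is polynomial in the number of containers. The strategies in [5] also handle multiplicities given in binary, and we have not analyzed our strategy for that encoding. It would also be interesting to know the best oblivious factor for weight capacities when all containers of a commodity have the same size.
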